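# Optimal Risk Bounds for Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best possible risk bound for mixtures of experts whose one-out-of-$n$ gate satisfies $\epsilon$-local differential privacy (LDP). The bounds of Akretche, LeBlanc and Marchand multiply the empirical risk by $e^{2\epsilon}$ and every other term by $e^\epsilon$. We reduce the first factor to $e^\epsilon$, replace the factor on the complexity by an effective number of experts $N\le\min\{e^\epsilon,n\}$, and replace the factor on the confidence term by a constant. In the PAC-Bayesian setting, we identify the optimal bound as a function of the empirical risk, the complexity and the confidence. It holds at every sample size and is asymptotically attained. In the Rademacher setting, each term of our bound is matched by a lower bound.

## 1 Introduction

A mixture of experts (Jacobs et al., 1991) uses a gate to decide which of several predictors handles each input. Most risk bounds for these models charge for the complexity of the gate. Azran and Meir (2004) add its Rademacher complexity to those of the experts. Zhao et al. (2024) and Ghosh et al. (2026) use the Natarajan dimension of a sparse router. Khalesi and Deylam Salehi (2026) use the mutual information between the sample and all the learned parameters.

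Akretche, LeBlanc and Marchand (2024), henceforth ALM, showed that the gate may be arbitrarily complex if it satisfies $\epsilon$-LDP. Write $R$ and $R_S$ for the true and empirical risks, $m$ for the sample size, and $\mathcal R_i$ for the Rademacher complexity of the $i$-th class of experts. Their Theorem 4.4 states that, with probability at least $1-\delta$, for every input $x'$,

$$R\le e^{2\epsilon}R_S+2e^\epsilon\sum_i g_i(x')\mathcal R_i+e^\epsilon\sqrt{\frac{2\ln(2n/\delta)}m}.\tag{1}$$

Their Theorems 3.3 and 3.4 are PAC-Bayesian analogues with the same factors. To our knowledge, these remain the best bounds for unrestricted LDP gates.

We improve these bounds and prove that the improvements are optimal. Let $b_i=\sup_xg_i(x)$, $N=\sum_ib_i$ and $k=\lceil N\rceil$. Theorem 4.2 replaces (1) by

$$R\le e^{\epsilon}R_S+2\sum_i b_i\mathcal R_i+2\sqrt{\frac{k\ln(2en/k)+\ln(1/\delta)}m}.$$

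The coefficients of the first two terms cannot be lowered, and the last term has the right order. Our main result, Theorem 3.4, identifies the optimal PAC-Bayesian bound exactly. Its proof also shows that, if one does charge for the gate, the factor $e^\epsilon$ disappears while each expert is still weighted by $b_i$.

## 2 Preliminaries

The sample $S=(z_1,\dots,z_m)$ consists of independent examples $z_j=(x_j,y_j)$ with law $\mathcal D$. The loss of a predictor $h$ on $z$ is $\ell(h,z)\in[0,1]$. We write $\mathbb E_{\mathcal D}f$ for the mean of $f(z)$ and $\hat{\mathbb E}f=\frac1m\sum_jf(z_j)$. In Section 3, the classes of experts carry countably generated $\sigma$-algebras and $\ell$ is jointly measurable. In Section 4, we adopt the usual convention that the classes are countable.

Let $\mathrm{KL}$ be the Kullback–Leibler divergence and $\mathrm{kl}(p\|q)$ its value between two Bernoulli laws. For $p\ge0$ and $q\le1$, let $\mathrm{kl}_+(p\|q)$ equal $\mathrm{kl}(p\|q)$ if $p<q$, and $0$ otherwise.

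We use two standard facts. First, suppose that $V$ is bounded and measurable, with $\mathbb E_Se^{V(\theta,S)}\le1$ for every $\theta$, and fix a prior $P$. By the Markov and Donsker–Varadhan inequalities, with probability at least $1-\delta$,

$$\mathbb E_{\theta\sim Q}V(\theta,S)\le \mathrm{KL}(Q\|P)+\ln(1/\delta)\quad\text{for all }Q.\tag{2}$$

Second, for probability measures $\nu,\nu'$ and $[0,1]$-valued functions $f,f'$, the chain rule and data processing give

$$\mathrm{kl}(\mathbb E_{\nu'}f'\,\|\,\mathbb E_\nu f)\le \mathrm{KL}(\nu'\|\nu)+\mathbb E_{\nu'}\mathrm{kl}(f'\|f).\tag{3}$$

### 2.1 Mixtures of experts

Fix classes $\mathcal H_1,\dots,\mathcal H_n$. A gate $\mathbf g$ is a measurable map from inputs to probability vectors on $[n]$. Given experts $h_i\in\mathcal H_i$, the mixture answers $x$ with $h_i(x)$, where $i\sim\mathbf g(x)$. Its loss at $z$ is $\sum_ig_i(x)\ell(h_i,z)$. The true and empirical means of this loss are $R(\mathbf g,\mathbf h)$ and $R_S(\mathbf g,\mathbf h)$. We omit the arguments when they are clear.

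### 2.2 Local Differential Privacy

A gate satisfies $\epsilon$-LDP if $g_i(x)\le e^\epsilon g_i(x')$ for all $i,x,x'$. We use an equivalent formulation.

**Definition 2.1.** A vector $b\in[0,1]^n$ is an *$\epsilon$-envelope* of $\mathbf g$ if $e^{-\epsilon}b_i\le g_i(x)\le b_i$ for all $i$ and $x$. Its *mass* is $N=\sum_ib_i$, and we put $\rho=b/N$.

A gate satisfies $\epsilon$-LDP exactly when it has an $\epsilon$-envelope. The least one is $b_i=\sup_xg_i(x)$, for which $\ln N$ is the maximal leakage of the gate (Issa et al., 2020). Every envelope has $1\le N\le\min\{e^\epsilon,n\}$. Our bounds hold for all envelopes, including those chosen after seeing $S$.

The gates used by ALM have an explicit envelope. They satisfy $g_i(x)\propto p_ie^{f_i(x)}$, where $p$ is a probability vector and $|f_i|\le\epsilon/4$. Thus $g_i(x)/p_i\in[e^{-\epsilon/2},e^{\epsilon/2}]$, and $b_i=\min\{1,e^{\epsilon/2}p_i\}$ is an envelope with $N\le e^{\epsilon/2}$.

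For $1\le N\le e^\epsilon$, define maps from $[0,1]$ onto itself by

$$T_N(u)=\min\{Nu,\ 1-e^{-\epsilon}N(1-u)\},\qquad B_N(u)=\max\{e^{-\epsilon}Nu,\ 1-N(1-u)\}.$$

The map $T_N$ is concave and $B_N$ is convex. Both are increasing, $N$-Lipschitz in $u$, and $1$-Lipschitz in $N$.

**Lemma 2.2.** *Let $b$ be an $\epsilon$-envelope of $\mathbf g$, let $l\in[0,1]^n$, and let $u=\sum_i\rho_il_i$. Then $B_N(u)\le\sum_ig_i(x)l_i\le T_N(u)$ for every $x$.*

*Proof.* Sum the inequalities $e^{-\epsilon}b_i\le g_i(x)\le b_i$ with weights $l_i$, and again with weights $1-l_i$. ∎

## 3 PAC-Bayesian bounds for mixtures of experts

Expert $i$ is now drawn from a posterior $Q_i$, and the risks are averaged over $Q=Q_1\otimes\dots\otimes Q_n$. Fix priors $P_i$ on $\mathcal H_i$ and $\pi$ on $[n]$. On the disjoint union of the classes, let $\bar Q$ draw $i\sim\rho$ and then $h\sim Q_i$. Define $\bar P$ in the same way from $\pi$ and the $P_i$. The complexity of the mixture is

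$$K=\mathrm{KL}(\bar Q\|\bar P)=\mathbb E_{i\sim\rho}\mathrm{KL}(Q_i\|P_i)+\mathrm{KL}(\rho\|\pi).$$

With $u_{\bar Q}(z)=\mathbb E_{h\sim\bar Q}\ell(h,z)$, Lemma 2.2 gives

$$R\le\mathbb E_{\mathcal D}T_N(u_{\bar Q}),\qquad R_S\ge\hat{\mathbb E}B_N(u_{\bar Q})\ge e^{-\epsilon}N\,\hat{\mathbb E}u_{\bar Q}.\tag{4}$$

We first compare the mixture with a random committee of experts, which involves no gate. Drawing several predictors from a posterior is a familiar device for majority votes (Schapire et al., 1998; Lacasse et al., 2006).

**Lemma 3.1.** *Let $k\ge1$ be an integer and $t>0$. For a committee $(h^1,\dots,h^k)$, put*

$$Y(z)=\min\Big\{\frac1t,\ \sum_{l=1}^k\ell(h^l,z)\Big\},\qquad\Delta=\mathbb E_{\mathcal D}\Big[Y-\frac t2Y^2\Big]-\hat{\mathbb E}Y.$$

*Every mixture with an $\epsilon$-envelope of mass $N$ satisfies*

$$\Big(1-\frac t2\Big(1+\frac{k-1}N\Big)\Big)R-e^\epsilon R_S\le\frac Nk\,\mathbb E_{\bar Q^{\otimes k}}\Delta.$$

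*Proof.* Let $\chi(y)=\bar y-t\bar y^2/2$, where $\bar y=\min\{y,1/t\}$. On $[0,\infty)$, this function is nonnegative, nondecreasing, and at least $y-ty^2/2$.

Fix $z$. Let $u=u_{\bar Q}(z)$, let $L=\sum_l\ell(h^l,z)$, and let $v\le\min\{1,Nu\}$ be the loss of the mixture. Under $\bar Q^{\otimes k}$, we have $\mathbb EL=ku$ and $\mathbb EL^2\le ku+k(k-1)u^2$. If $u>0$, set $\theta=v/(Nu)$, so that $\theta\le1$ and $\theta u\le1/N$. Then

$$\mathbb E\chi(L)\ge\mathbb E\chi(\theta L)\ge\theta ku\Big(1-\frac t2\big(\theta+(k-1)\theta u\big)\Big)\ge\frac{kv}N\Big(1-\frac t2\Big(1+\frac{k-1}N\Big)\Big).$$

If $u=0$, both ends vanish. Integrate over $z\sim\mathcal D$. Finally, (4) gives $\mathbb E_{\bar Q^{\otimes k}}\hat{\mathbb E}Y\le k\hat{\mathbb E}u_{\bar Q}\le(k/N)e^\epsilon R_S$. ∎

This yields two bounds of Catoni type.

**Theorem 3.2.** *Let $\delta\in(0,1)$ and $\lambda>1/2$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\epsilon\ge0$, all $\epsilon$-LDP gates and all $Q$:*

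$$\text{(a)}\quad R\le\frac{2\lambda}{2\lambda-1}\Big(e^\epsilon R_S+\frac{\lambda N}m\Big(K+\ln\frac1\delta\Big)\Big),$$

$$\text{(b)}\quad R\le\frac{2\lambda}{2\lambda-1}\Big(e^\epsilon R_S+\frac{2\lambda}m\Big(NK+\ln\frac{(N+2)^2}\delta\Big)\Big).$$

*Proof.* Since $e^{-tY}\le1-t(Y-tY^2/2)$, every fixed committee has $\mathbb E_Se^{tm\Delta}\le1$. By (2) with prior $\bar P^{\otimes k}$, with probability at least $1-\delta$, the right side of Lemma 3.1 is at most

$$\frac1{tm}\Big(NK+\frac Nk\ln\frac1\delta\Big).$$

For (a), take $k=1$ and $t=1/\lambda$. For (b), take $t=1/(2\lambda)$ and a union bound over $k$, with failure probabilities $\delta/(k(k+1))$. Then use $k=\lceil N\rceil$, for which $k-1\le N\le k$. ∎

### 3.1 The optimal bound

For $r,c,d\ge0$, define

$$U_N(r,c,d)=\sup\Big\{\mathbb E_\nu T_N(u):\ \mathbb E_{\nu'}B_N(w)\le r,\ \ \mathbb E_{\nu'}\mathrm{kl}(w\|u)\le c,\ \ \mathrm{KL}(\nu'\|\nu)\le d\Big\},$$

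where $\nu$ and $\nu'$ range over the laws of a pair $(u,w)\in[0,1]^2$. One may read $u$ as the average loss of the experts on an unseen example, and $w$ as their average loss after training on it. The change from $\nu$ to $\nu'$ accounts for an atypical sample.

The next lemma reduces a sample to one example. It combines the change-of-measure method of Marton (1986) with a decomposition of the posterior along the sample, in the spirit of Lugosi and Neu (2022).

**Lemma 3.3.** *Let $\mu$ be a law on samples with bounded density relative to $\mathcal D^m$. Let $S\mapsto(Q_1^S,\dots,Q_n^S)$ be measurable and take finitely many values, all with finite divergences from the priors. Put $u^S(z)=(\mathbb E_{h\sim Q_i^S}\ell(h,z))_{i\le n}$. There are laws $\nu,\nu'$ of a triple $(z,u,w)$, with $u,w\in[0,1]^n$, such that:*

1. *$m\,\mathrm{KL}(\nu'\|\nu)\le\mathrm{KL}(\mu\|\mathcal D^m)$;*
2. *$m\,\mathbb E_{\nu'}\mathrm{kl}(w_i\|u_i)\le\mathbb E_\mu\mathrm{KL}(Q_i^S\|P_i)$ for each $i$;*
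3. *$\mathbb E_\mu\mathbb E_{\mathcal D}F(z,u^S(z))\le\mathbb E_\nu F(z,u)$ for bounded measurable $F$ concave in its second argument;*
4. *$\mathbb E_\mu\hat{\mathbb E}F(z,u^S(z))\ge\mathbb E_{\nu'}F(z,w)$ for bounded measurable $F$ convex in its second argument.*

*Proof.* Let $Q_i^j=\mathbb E_\mu[Q_i^S\mid z_1,\dots,z_j]$, defined as $P_i$ on histories of zero density. Let $u^j(z)$ be the corresponding vector of losses. Draw $J$ uniformly from $[m]$, and draw $z_1,\dots,z_{J-1}$ from their marginal under $\mu$. Consider the triple

$$\big(z_J,\ u^{J-1}(z_J),\ u^J(z_J)\big).$$

Let $\nu'$ be its law when $z_J$ follows its conditional law under $\mu$. Let $\nu$ be its law when $z_J$ is instead drawn independently from $\mathcal D$.

Item 1 follows from data processing and the chain rule for $\mathrm{KL}(\mu\|\mathcal D^m)$.

For item 2, note that $Q_i^{j-1}$ is the conditional mean of $Q_i^j$. Splitting the logarithm of $dQ_i^j/dP_i$ therefore gives

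$$\mathbb E_\mu\mathrm{KL}(Q_i^j\|P_i)-\mathbb E_\mu\mathrm{KL}(Q_i^{j-1}\|P_i)=\mathbb E_\mu\mathrm{KL}(Q_i^j\|Q_i^{j-1})\ge\mathbb E_\mu\mathrm{kl}\big(u_i^j(z_j)\,\|\,u_i^{j-1}(z_j)\big).$$

The terms on the left are finite by convexity, and the inequality is (3) with $f=f'=\ell(\cdot,z_j)$. Sum over $j$.

For item 3, fix $z$ and apply Jensen's inequality conditionally on $z_1,\dots,z_{j-1}$. This gives $\mathbb E_\mu F(z,u^S(z))\le\mathbb E_\mu F(z,u^{j-1}(z))$. Average over $z\sim\mathcal D$ and $j$.

For item 4, conditioning on $z_1,\dots,z_j$ gives $\mathbb E_\mu F(z_j,u^S(z_j))\ge\mathbb E_\mu F(z_j,u^j(z_j))$. Average over $j$. ∎

Let $\phi_\epsilon(r)=\min\{e^\epsilon r,\ 1-e^{-\epsilon}(1-r)\}$. This function also describes hypothesis testing under differential privacy (Kairouz et al., 2015).

**Theorem 3.4.** *Fix $\epsilon\ge0$, $N\in[1,e^\epsilon]$, $r,c>0$ and $d\ge0$. Call a mixture admissible if its gate has an $\epsilon$-envelope of mass $N$, $R_S<r$, and $K<mc$.*

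*(a) For every learning problem and every $m$, the probability that some admissible mixture has $R>U_N(r,c,d)$ is at most $e^{-md}$.*

*(b) For every $\eta\in(0,1)$, there is an $n$ with the following property. For all large $m$, there is a problem with the 0-1 loss, $n$ finite classes and uniform priors in which, with probability greater than $\min\{e^{-md},1-\eta\}$, some admissible mixture has $R>U_N(r,c,d)-\eta$.*

*(c) We have $\mathrm{kl}_+\big(\phi_\epsilon(r)\,\|\,U_N(r,c,d)\big)\le e^\epsilon c+d$.*

*Proof.* We prove (a) here, and (b) and (c) in Appendix A. By (4), it suffices to show that, with probability at least $1-e^{-md}$, every probability measure $\bar Q$ on the disjoint union satisfies

$$\hat{\mathbb E}B_N(u_{\bar Q})<r\ \text{ and }\ \mathrm{KL}(\bar Q\|\bar P)<mc\quad\Longrightarrow\quad\mathbb E_{\mathcal D}T_N(u_{\bar Q})\le U_N(r,c,d).\tag{5}$$

Suppose not. A violation of (5) consists of three strict inequalities, so by Lemma A.1 it has a witness in a fixed countable set. Hence some finite set supplies a witness $\bar Q^S$ on an event $E$ of probability greater than $e^{-md}$.

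Let $\mu$ be $\mathcal D^m$ conditioned on $E$, so that $\mathrm{KL}(\mu\|\mathcal D^m)<md$. Apply Lemma 3.3 to the disjoint union, viewed as a single class. By items 1, 2 and 4, the resulting laws of $(u,w)$ satisfy the constraints defining $U_N(r,c,d)$. By item 3, $\mathbb E_\nu T_N(u)>U_N(r,c,d)$, a contradiction. ∎

Thus $U_N$ is the smallest possible bound. This includes the case of fixed $\delta$, covered by $d=0$ in (b). Indeed, replacing $\nu$ by $\nu'$ and using Pinsker's inequality gives $U_N(r,c,d)\le U_N(r,c,0)+\sqrt{d/2}$.

A union bound lets $N$, $r$ and $c$ depend on the data, and gives a bound of Langford–Seeger type.

**Theorem 3.5.** *Fix $\epsilon\ge0$ and $\delta\in(0,1)$, and write $\Lambda=5\epsilon+\ln\big(512m^4(K+2)^2/\delta\big)$. With probability at least $1-\delta$, all $\epsilon$-LDP mixtures with $K<\infty$ satisfy*

$$R\le U_N\Big(R_S+\frac{e^{-\epsilon}}m,\ \frac{K+e^{-\epsilon}}m,\ \frac\Lambda m\Big)+\frac1m,$$

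*and consequently*

$$\mathrm{kl}_+\Big(\phi_\epsilon(R_S)+\frac1m\ \Big\|\ R-\frac1m\Big)\le\frac{e^\epsilon K+\Lambda+1}m.$$

*Proof.* See Appendix A. ∎

The function $\phi_\epsilon$ cannot be lowered: for $N=2e^\epsilon/(e^\epsilon+1)$ we have $T_N=\phi_\epsilon\circ B_N$, so point masses give $U_N(r,0,0)\ge\phi_\epsilon(r)$ on $[0,1]$.

The coefficients in Theorem 3.2(b) are also forced. Let $1<N<e^\epsilon$, and suppose that $R\le a_1R_S+(a_2K+a_3\ln\frac1\delta)/m+o(1)$ is a valid bound with nonnegative coefficients. Theorem 3.4(b) gives $U_N(r,c,d)\le a_1r+a_2c+a_3d$ for $r,c,d>0$. Test this on the following laws and let $u\to0$:

- Both laws concentrated at $(u,u)$ give $a_1\ge e^\epsilon$.
- Both laws concentrated at $(u,0)$ give $a_2\ge N$.
- Taking $\nu'$ concentrated at $(0,0)$, and moving mass $u$ to $(1,1)$ to obtain $\nu$, gives $a_3\ge1$.

### 3.2 Comparison with other bounds

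Write $K_{x'}=\sum_ig_i(x')\mathrm{KL}(Q_i\|P_i)$. Theorem 3.3 of ALM reads

$$R\le\frac{2\lambda}{2\lambda-1}\Big(e^{2\epsilon}R_S+\frac{\lambda e^\epsilon}m\Big(K_{x'}+\ln\frac n\delta\Big)\Big).$$

For uniform $\pi$, the inequality $\rho_i\le1/N$ gives $\mathrm{KL}(\rho\|\pi)\le\ln(n/N)$. Hence

$$NK\le e^\epsilon K_{x'}+N\ln(n/N).\tag{6}$$

So Theorem 3.2(a) is at least as tight in every term, and divides the leading term by $e^\epsilon$. This first gain is elementary: it also follows from (4) and the bound of McAllester (2013) applied to $\bar Q$. Part (b) needs committees to remove the factor $N$ from the confidence term.

The term $\ln(n/N)$ is absent when the $b_i$ are equal. It is also absent when all experts share a class and a prior $P$. In that case the same proofs apply with $\bar P=P$ and $\bar Q=\sum_i\rho_iQ_i$, and $K\le\mathbb E_{i\sim\rho}\mathrm{KL}(Q_i\|P)$ by convexity.

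Theorem 3.4 of ALM bounds $\mathrm{kl}_+(e^\epsilon R_S\|e^{-\epsilon}R)$ by $(K_{x'}+\ln(2n\sqrt m/\delta))/m$. It is vacuous once $R_S\ge e^{-2\epsilon}$, whereas $\phi_\epsilon(R_S)<1$ whenever $R_S<1$. Our Theorem 3.5 has larger logarithmic terms, which can matter for small $\epsilon$, but the following variant is never worse than theirs. For $m\ge8$, Maurer (2004) gives, with probability at least $1-\delta$ and for all $\bar Q$,

$$\mathrm{kl}(\hat{\mathbb E}u_{\bar Q}\,\|\,\mathbb E_{\mathcal D}u_{\bar Q})\le\frac1m\Big(K+\ln\frac{2\sqrt m}\delta\Big).$$

By convexity, $\mathrm{kl}(\alpha p\|\alpha q)\le\alpha\,\mathrm{kl}(p\|q)$ for $\alpha=e^{-\epsilon}N$. With (4), this gives $\mathrm{kl}_+(R_S\|e^{-\epsilon}R)\le\alpha(K+\ln(2\sqrt m/\delta))/m$, which implies their bound by (6).

Finally, ALM compare their results with the generic PAC-Bayesian bound. That bound has no factor $e^\epsilon$, but pays the divergence of the gate plus $\sum_i\mathrm{KL}(Q_i\|P_i)$. Lemma 3.3 improves it as well.

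**Theorem 3.6.** *Let $P_{\mathcal G}$ be a prior on a jointly measurable family of gates, not necessarily LDP, on which each $b_i(\mathbf g)=\sup_xg_i(x)$ is measurable. Let $\lambda>1/2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $Q_{\mathcal G}$ and $Q$, the risks averaged over $\mathbf g\sim Q_{\mathcal G}$ satisfy*

$$R\le\frac{2\lambda}{2\lambda-1}\Big(R_S+\frac\lambda m\Big(\mathrm{KL}(Q_{\mathcal G}\|P_{\mathcal G})+\sum_i\mathbb E_{Q_{\mathcal G}}[b_i]\,\mathrm{KL}(Q_i\|P_i)+\ln\frac1\delta\Big)\Big).$$

*Proof.* See Appendix A. ∎

The weights on the experts are at most $1$, and for $\epsilon$-LDP gates they sum to at most $e^\epsilon$, however large $n$ is.

## 4 Rademacher bounds for mixtures of experts

For a class $\mathcal F$, let $\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_j\sigma_jf(z_j)$, where the $\sigma_j$ are independent uniform signs. Put $\mathcal R_i=\mathcal R(\ell\circ\mathcal H_i)$.

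To use Lemma 3.1, we need an exponential moment for the supremum of $\Delta$. The following is a variant of the left-tail inequalities of Klein and Rio (2005) and Samson (2007).

**Lemma 4.1.** *Let $\mathcal F$ be a countable, uniformly bounded class of nonnegative functions. For every $t>0$,*

$$\mathbb E_S\exp\Big(tm\sup_{f\in\mathcal F}\Big\{\mathbb E_{\mathcal D}\Big[f-\frac t2f^2\Big]-\hat{\mathbb E}f\Big\}\Big)\le e^{2tm\mathcal R(\mathcal F)}.$$

*Proof.* See Appendix A. ∎

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $\epsilon\ge0$. Each of the following holds with probability at least $1-\delta$, for all $\mathbf h$ and all $\epsilon$-LDP gates:*

$$\text{(a)}\quad R\le e^\epsilon R_S+2\sum_ib_i\mathcal R_i+\sqrt{\frac{2e^\epsilon\ln(n/\delta)}m},$$

$$\text{(b)}\quad R\le e^\epsilon R_S+2\sum_ib_i\mathcal R_i+2\sqrt{\frac{k\ln(2en/k)+\ln(1/\delta)}m},\qquad k=\lceil N\rceil.$$

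*Moreover, (b) holds for all $\epsilon$ simultaneously.*

*Proof.* Fix $k$ and $t$. For $I=(i_1,\dots,i_k)\in[n]^k$, let $\mathcal F_I$ consist of the functions $Y$ of Lemma 3.1 with $h^l\in\mathcal H_{i_l}$. Let $\Delta_I$ be the supremum of $\Delta$ over these committees. Composition with a $1$-Lipschitz map does not increase Rademacher complexity (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9), so $\mathcal R(\mathcal F_I)\le\sum_l\mathcal R_{i_l}$.

By Lemma 4.1, we may apply (2) to $V(I,S)=tm(\Delta_I-2\sum_l\mathcal R_{i_l})$. Use the uniform prior and the posterior $\rho^{\otimes k}$, whose divergence is at most $k\ln(n/N)$. Lemma 3.1, with $Q_i$ concentrated at $h_i$, and the inequality $R\le1$ then give

$$R\le e^\epsilon R_S+2\sum_ib_i\mathcal R_i+\frac t2\Big(1+\frac{k-1}N\Big)+\frac1{tm}\Big(N\ln\frac nN+\frac Nk\ln\frac1\delta\Big).$$

For (a), take $k=1$ and $t^2=2e^\epsilon\ln(n/\delta)/m$.

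For (b), take a union bound over $k\in[n]$, with failure probabilities $2^{-k}\delta$ and

$$t_k^2=\frac{k\ln(2en/k)+\ln(1/\delta)}m.$$

For $k=\lceil N\rceil$, we have $N\ln(n/N)\le k\ln(en/k)$, because $x\ln(en/x)$ increases on $[1,n]$. Each of the last two terms is then at most $t_k$. ∎

Since $b_i\le e^\epsilon g_i(x')$, part (a) is at least as tight as (1) in every term.

### 4.1 The need for each term

**Theorem 4.3.** *Let $\epsilon\ge0$ and consider the 0-1 loss.*

*(a) For every $n$, there are a problem and an $\epsilon$-LDP gate such that, for every $m$, almost surely,*

$$\sup\{R(\mathbf g,\mathbf h):R_S(\mathbf g,\mathbf h)=0\}=2\sum_ib_i\mathcal R_i=\frac{e^\epsilon}{e^\epsilon+n-1}.$$

*(b) Let $k$ be an integer with $2\le k\le\min\{e^\epsilon+1,n/2\}$, and let $0<\delta\le1/4$. There are a problem with all $\mathcal R_i=0$ and a data-dependent $\epsilon$-LDP gate with $k/2\le N\le k$ and $R\ge1/4$ such that, for all large $m$, with probability greater than $\delta$,*

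$$R\ge e^\epsilon R_S+c_0\sqrt{\frac{k\ln(2en/k)+\ln(1/\delta)}m}.$$

*Here $c_0>0$ is a universal constant.*

*Proof.* See Appendix A. ∎

Thus the coefficients $e^\epsilon$ and $2$ of the first two terms in Theorem 4.2(b) are exact, and its last term is optimal up to a universal factor.

## 5 Numerical illustration

The table evaluates the leading terms of (1) and Theorem 4.2 at the mean training risks that ALM report for $\epsilon=2$. We trained no new models, and the complexity and confidence terms are not included.

| Dataset | $R_S$ | $e^{2\epsilon}R_S$ | $e^\epsilon R_S$ |
|---|---|---|---|
| Ads | 0.01829 | 0.999 | 0.135 |
| Breast Cancer | 0.01252 | 0.684 | 0.093 |
| Heart | 0.00015 | 0.008 | 0.001 |
| MNIST 0 vs 8 | 0.00529 | 0.289 | 0.039 |
| MNIST 1 vs 7 | 0.00289 | 0.158 | 0.021 |
| MNIST 5 vs 6 | 0.01388 | 0.758 | 0.103 |

For these gates, the total weight on the experts' complexities also falls from $e^2\approx7.39$ to $N\le e\approx2.72$.

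## 6 Conclusion

An $\epsilon$-LDP gate costs a factor $e^\epsilon$ on the empirical risk and makes the mixture behave like $N$ experts. The function $U_N$ describes the full trade-off.

Our optimality statements are worst-case and, apart from Theorem 4.3(a), asymptotic in $m$. Theorem 3.4(b) also allows $n$ to be large, and we have not determined the exact bound for a prescribed small $n$. The gates that force the factor $e^\epsilon$ memorize the sample. Avoiding that factor therefore requires more information about the gate than LDP provides, as in Theorem 3.6.

## A Proofs and auxiliary results

**Lemma A.1.** *Let $P$ be a prior on a countably generated space. There is a countable set of posteriors with finite divergence such that every $Q$ with $\mathrm{KL}(Q\|P)<\infty$ is the total-variation limit of a sequence in this set whose divergences tend to $\mathrm{KL}(Q\|P)$. Along this sequence, the expected losses converge uniformly in $z$.*

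*Proof.* The pairs $(dQ/dP,\mathrm{KL}(Q\|P))$ form a subset of the separable metric space $L^1(P)\times\mathbb R$, so they have a countable dense subset. The last claim holds because $0\le\ell\le1$. ∎

### Proof of Theorem 3.4(b)

The construction adapts the covering argument of rate–distortion theory. Write $T,B,U$ for $T_N,B_N,U_N(r,c,d)$.

*Step 1: finitely many types.* Choose feasible laws $\nu,\nu'$ of value greater than $U-\eta/4$. Partition $[0,1]^2$ into finitely many small cells $a$. Move the mass of each cell to its $\nu'$-conditional mean $(u_a,w_a)$, or to any point of the cell if its $\nu'$-mass is zero. Convexity and data processing preserve the three constraints. The value changes by at most $N$ times the diameter of the cells.

Next, mix both laws with the same small mass at $(0,0)$. We obtain a finite set $\mathcal A$ of types, with weights $\nu_a,\nu'_a$, such that

$$\mathbb E_\nu T(u)>U-\eta/2,\qquad\gamma:=r-\mathbb E_{\nu'}B(w)>0,\qquad c_*:=\mathbb E_{\nu'}\mathrm{kl}(w\|u)<c.$$

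Moreover, $\mathrm{KL}(\nu'\|\nu)<d$ if $d>0$, and $\nu'=\nu$ if $d=0$. Fix $c'\in(c_*,c)$ and $n\ge N$ with $N/\sqrt n\le\eta\min\{1,\gamma/2\}$.

*Step 2: the problem.* Let $M=\lfloor e^{mc'}\rfloor$. An input is $x=(a,\xi,(e_{i,s})_{i\le n,s\le M})$. Here $a\sim\nu$, the coordinate $\xi$ is independent and uniform on $[0,1]$, and given $a$ the bits $e_{i,s}$ are independent Bernoulli$(u_a)$. The label is $0$.

Let $\mathcal H_i$ consist of the $M$ maps $x\mapsto e_{i,s}$. We will concentrate $Q_i$ on one index $s_i$ and use the envelope $b_i=N/n$. Then $K=\ln M<mc$.

*Step 3: the gate.* Let $\bar e(x)=\frac1n\sum_ie_{i,s_i}$ be the fraction of selected experts that err on $x$. Spread a total weight $W$ evenly over those experts, and $1-W$ evenly over the others. The envelope constraints are

$$e^{-\epsilon}N\bar e\le W\le N\bar e,\qquad e^{-\epsilon}N(1-\bar e)\le1-W\le N(1-\bar e).$$

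They say exactly that $W\in[B(\bar e),T(\bar e)]$, an interval containing $\bar e$. Take $W=B(\bar e)$ on the training inputs and $W=T(\bar e)$ elsewhere.

Because of $\xi$, the training inputs form a null set. On a fresh input of type $a$, we have $\mathbb E|\bar e-u_a|\le1/(2\sqrt n)$. Whatever the indices $s_i$, it follows that

$$R\ge\mathbb E_\nu T(u)-\frac N{2\sqrt n}>U-\eta.$$

*Step 4: the experts.* Let $m_a$ count the training inputs of type $a$. Let $\mathcal E$ be the event that $|m_a/m-\nu'_a|\le m^{-1/3}$ for all $a$, with $m_a=0$ whenever $\nu'_a=0$. If $d=0$, then $\mathbb P(\mathcal E)\to1$.

In general, $m$ draws from a law $p$ on $A$ symbols have any given attainable empirical law $p'$ with probability at least $(m+1)^{-A}e^{-m\mathrm{KL}(p'\|p)}$ (Cover and Thomas, 2006, Theorem 11.1.4). So if $d>0$, then $e^{md}\mathbb P(\mathcal E)\to\infty$.

Condition on a sequence of types in $\mathcal E$. Call $(i,s)$ *good* if, for each $a$, the bit $e_{i,s}$ equals $1$ on exactly $\lfloor m_aw_a\rfloor$ training inputs of type $a$. By the same estimate, this has probability at least

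$$(m+1)^{-2|\mathcal A|}\exp\Big(-\sum_{a:\,m_a>0}m_a\,\mathrm{kl}\Big(\frac{\lfloor m_aw_a\rfloor}{m_a}\,\Big\|\,u_a\Big)\Big)=e^{-mc_*-o(m)},$$

uniformly over $\mathcal E$. Types with $u_a\in\{0,1\}$ and $\nu'_a>0$ contribute zero to the sum, since $c_*<\infty$ forces $w_a=u_a$.

These events are independent over $(i,s)$, and $c'>c_*$. Hence, with probability tending to $1$, every $i$ has a good index. Let $s_i$ be the first one.

*Step 5: the empirical risk.* Condition also on this success. The $n$ selected error patterns are then independent and uniform among the good patterns. For a training input $x_j$ of type $a_j$, the quantity $\bar e(x_j)$ is therefore an average of $n$ independent bits of mean at most $w_{a_j}$. Now

$$R_S\le\sum_a\frac{m_a}mB(w_a)+\frac Nm\sum_j\big(\bar e(x_j)-w_{a_j}\big)_+.$$

For large $m$, the first term is at most $r-\gamma/2$. The second has conditional mean at most $N/(2\sqrt n)\le\eta\gamma/4$. By Markov's inequality, $R_S<r$ with conditional probability at least $1-\eta/2$.

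Altogether, an admissible mixture with $R>U-\eta$ exists with probability at least $(1-\eta/2-o(1))\mathbb P(\mathcal E)$. For large $m$, this exceeds $\min\{e^{-md},1-\eta\}$. ∎

### Proof of Theorem 3.4(c)

Write $T=T_N$, and let $0\le w<u<1$. Concavity and $T(0)=0$ give $T(w)/T(u)\ge w/u$. Also, $T'\le N$ and $1-T(u)\ge e^{-\epsilon}N(1-u)$. Away from the corner of $T$,

$$\partial_u\mathrm{kl}(T(w)\|T(u))=\frac{T(u)-T(w)}{T(u)}\cdot\frac{T'(u)}{1-T(u)}\le\frac{u-w}u\cdot\frac{e^\epsilon}{1-u}=e^\epsilon\,\partial_u\mathrm{kl}(w\|u).$$

Integrating from $w$ gives $\mathrm{kl}(T(w)\|T(u))\le e^\epsilon\mathrm{kl}(w\|u)$. This is trivial when $w=u$ or $u=1$.

Now take feasible $\nu,\nu'$ and put $w^-=\min\{w,u\}$. By (3),

$$\mathrm{kl}\big(\mathbb E_{\nu'}T(w^-)\,\|\,\mathbb E_\nu T(u)\big)\le d+e^\epsilon c.$$

The definitions give $T\le e^\epsilon B_N$ and $1-T\ge e^{-\epsilon}(1-B_N)$, that is, $T\le\phi_\epsilon\circ B_N$. Since $\phi_\epsilon$ is concave and increasing, $\mathbb E_{\nu'}T(w^-)\le\phi_\epsilon(r)$. Hence $\mathrm{kl}_+(\phi_\epsilon(r)\|\mathbb E_\nu T(u))\le e^\epsilon c+d$. Take the supremum over feasible laws. ∎

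### Proof of Theorem 3.5

Let $q=\lceil3e^\epsilon m\rceil\le4e^\epsilon m$ and $\eta=1/q$. Apply (5) for every mass $N_0\in(1+\eta\mathbb Z)\cap[1,e^\epsilon]$, every $r\in\{\eta,2\eta,\dots,1+\eta\}$, and every integer $s\ge1$, with

$$mc=s\eta,\qquad e^{-md}=\frac\delta{2e^\epsilon q^2s(s+1)}.$$

There are at most $e^\epsilon q$ values of $N_0$ and $2q$ values of $r$. The total failure probability is therefore at most $\delta$.

Given a mixture, choose $N_0\le N<N_0+\eta$ and $s=\lfloor qK\rfloor+1$. Let $r$ be the least grid value strictly above $\hat{\mathbb E}B_{N_0}(u_{\bar Q})$. Then $r\le R_S+2\eta$ and $K<mc\le K+\eta$. Also $md\le\Lambda$, because $s(s+1)\le q^2(K+2)^2$. Since $T_N$ and $B_N$ are $1$-Lipschitz in $N$,

$$R\le U_{N_0}(r,c,d)+\eta\le U_N\Big(R_S+3\eta,\frac{K+\eta}m,\frac\Lambda m\Big)+2\eta.$$

As $3\eta\le e^{-\epsilon}/m$, this proves the first claim. The second follows from Theorem 3.4(c), since $\phi_\epsilon$ is $e^\epsilon$-Lipschitz. ∎

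### Proof of Theorem 3.6

Put $t=1/\lambda$. For a fixed gate, let

$$V(\mathbf g,S)=\sup_Q\Big\{m\Big(t-\frac{t^2}2\Big)R(\mathbf g,Q)-mtR_S(\mathbf g,Q)-\sum_ib_i(\mathbf g)\mathrm{KL}(Q_i\|P_i)\Big\}.$$

By (2), it suffices to show $\mathbb E_Se^V\le1$. By Lemma A.1, the supremum can be taken over a countable set independent of $\mathbf g$. By monotone convergence, we may assume that this set is finite.

Let $Q^S$ be the first maximizer, and let $\mu$ have density proportional to $e^V$ relative to $\mathcal D^m$. Then

$$\ln\mathbb E_Se^V=\mathbb E_\mu V-\mathrm{KL}(\mu\|\mathcal D^m).$$

Apply Lemma 3.3. The function $F(z,u)=\sum_ig_i(x)u_i$ is linear in $u$, so items 3 and 4 hold with equality. By joint convexity,

$$\mathrm{kl}(F(z,w)\|F(z,u))\le\sum_ig_i(x)\mathrm{kl}(w_i\|u_i)\le\sum_ib_i(\mathbf g)\mathrm{kl}(w_i\|u_i).$$

Set $p=\mathbb E_\mu R_S(\mathbf g,Q^S)$ and $q=\mathbb E_\mu R(\mathbf g,Q^S)$. Then (3) and items 1 and 2 give

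$$m\,\mathrm{kl}(p\|q)\le\mathrm{KL}(\mu\|\mathcal D^m)+\sum_ib_i(\mathbf g)\,\mathbb E_\mu\mathrm{KL}(Q_i^S\|P_i).$$

The Donsker–Varadhan inequality gives $\mathrm{kl}(p\|q)\ge-tp-\ln(1-q+qe^{-t})\ge(t-t^2/2)q-tp$. Therefore $\mathbb E_\mu V\le\mathrm{KL}(\mu\|\mathcal D^m)$. ∎

### Proof of Lemma 4.1

We use the entropy method with an offset that varies with $t$, as in Bobkov et al. (2001). Write $\mathrm{Ent}(Z)=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$.

Let $X$ be bounded and let $X'$ be an independent copy. Let $X_s$ and $X'_s$ be independent, with the law of $X$ tilted by $e^{sX}$. These laws increase stochastically with $s$. For $s\in[0,1]$, it follows that

$$\mathrm{Var}(X_s)=\mathbb E(X_s-X'_s)_+^2\le\mathbb E(X_1-X'_0)_+^2.$$

With $\psi(s)=\ln\mathbb Ee^{sX}$, we have $\mathrm{Ent}(e^X)/\mathbb Ee^X=\psi'(1)-\psi(1)=\int_0^1s\,\mathrm{Var}(X_s)\,ds$. Thus

$$\mathrm{Ent}(e^X)\le\tfrac12\,\mathbb E\big[e^X(X-X')_+^2\big].\tag{7}$$

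By monotone convergence, we may assume that $\mathcal F$ is finite. Let

$$W_t=\max_{f\in\mathcal F}\Big\{m\,\mathbb E_{\mathcal D}\Big[f-\frac t2f^2\Big]-\sum_jf(z_j)\Big\}.$$

Let $f_*$ be a maximizer of least second moment. The right derivative of $W_t$ in $t$ is then $-\frac m2\mathbb E_{\mathcal D}f_*^2$.

Replacing $z_j$ by an independent copy $z'_j$ lowers $W_t$ by at most $f_*(z'_j)$, because $f_*\ge0$. The entropy of a function of independent variables is at most the sum of its expected one-coordinate entropies (Boucheron et al., 2013, Chapter 4). Applying (7) in each coordinate gives

$$\mathrm{Ent}(e^{tW_t})\le\frac{mt^2}2\,\mathbb E\big[e^{tW_t}\,\mathbb E_{\mathcal D}f_*^2\big].$$

The continuous function $H(t)=t^{-1}\ln\mathbb Ee^{tW_t}$ therefore has right derivative

$$\frac{\mathrm{Ent}(e^{tW_t})}{t^2\,\mathbb Ee^{tW_t}}-\frac m2\cdot\frac{\mathbb E[e^{tW_t}\,\mathbb E_{\mathcal D}f_*^2]}{\mathbb Ee^{tW_t}}\le0.$$

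Hence $H(t)\le H(0^+)=\mathbb EW_0$, which is at most $2m\mathcal R(\mathcal F)$ by symmetrization. ∎

### Proof of Theorem 4.3

In both parts, the label is $0$.

*(a)* Let $x$ be uniform on $[n]\times[0,1]$. Let $\mathcal H_i$ consist of the indicators of the sets $\{i\}\times A$, where $A$ is a finite union of intervals with rational endpoints. This class realizes every pattern on the sample points in region $i$ and vanishes elsewhere, so $\mathcal R_i=1/(2n)$.

Put $\beta=e^\epsilon/(e^\epsilon+n-1)$. On region $i$, give weight $\beta$ to expert $i$ and $e^{-\epsilon}\beta$ to each other expert. Then $b_i=\beta$, $2\sum_ib_i\mathcal R_i=\beta$, and $R\le\beta$. Choose each $h_i$ to vanish on the sample and to equal $1$ on all but an arbitrarily small part of region $i$. This gives $R_S=0$ and $R$ arbitrarily close to $\beta$.

*(b)* Let $M=\lfloor n/k\rfloor\ge2$. An input is $x=(a,\xi,e_1,\dots,e_M)$, with independent coordinates: $a$ is uniform on $[k]$, $\xi$ is uniform on $[0,1]$, and the $e_s$ are fair bits. Use $kM$ singleton classes with experts $h_{a',s}(x)=e_s\mathbf 1\{a=a'\}$. Any remaining classes are singletons that receive weight zero.

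For each $a$, select an expert $h_{a,s_a}$ with the fewest training errors. Put $\beta=e^\epsilon/(e^\epsilon+k-1)\ge1/2$. The gate gives weight $\beta$ to one selected expert and $e^{-\epsilon}\beta$ to each of the other $k-1$. On a new input of type $a$, it favors $h_{a,s_a}$. On a training input of type $a$, it favors a different selected expert.

Then $N=k\beta$ and $R=\beta/2$, and

$$\sqrt m\,(R-e^\epsilon R_S)=\beta\sum_{a=1}^k\max_{s\le M}\frac1{\sqrt m}\sum_{j=1}^m\mathbf 1\{a_j=a\}\Big(\frac12-e_{j,s}\Big).$$

For each $j$, the $kM$ summands indexed by $(a,s)$ are centered and uncorrelated, with variance $1/(4k)$. By the central limit theorem, the right side converges in law to $\beta G/2$, where

$$G=\frac1{\sqrt k}\sum_a\max_sG_{a,s}$$

and the $G_{a,s}$ are independent standard normal variables.

Below, $c_1,c_2,c_3$ are positive universal constants. The variable $G$ dominates the standard normal variable $k^{-1/2}\sum_aG_{a,1}$. Since $\delta\le1/4$, this gives

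$$\mathbb P\big(G\ge c_1\sqrt{\ln(1/\delta)}\big)\ge4\delta/3.$$

The standard lower bound on Gaussian maxima gives $\mathbb EG\ge c_2\sqrt{k\ln M}$. The Gaussian Poincaré inequality gives $\mathrm{Var}(G)\le1$. By Cantelli's inequality,

$$\mathbb P\big(G\ge c_2\sqrt{k\ln M}-1\big)\ge1/2.$$

Let $\tau$ be the larger of these two thresholds, so that $\mathbb P(G\ge\tau)>\delta$. Since $\tau\ge c_1$ and $\ln(2en/k)\le5\ln M$, we have

$$\tau\ge c_3\sqrt{k\ln(2en/k)+\ln(1/\delta)}.$$

Convergence in law and $\beta\ge1/2$ now give $\mathbb P\big(\sqrt m\,(R-e^\epsilon R_S)>\tau/8\big)>\delta$ for all large $m$. ∎
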